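# The Price of Finite Precision in the Robust Minimal Controllability Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust minimal controllability problem asks for the sparsest input matrix that keeps a linear system controllable when any $s$ inputs fail. Its solution by set multi-covering needs the exact zero pattern of the left-eigenvectors. We determine, up to logarithmic factors, the worst-case loss of sparsity when an integer dynamics' matrix of order at most $n$, or its eigenbasis, is trusted only to $m$ bits. For entries in $\{0,\pm1\}$, large $n$, and $\log^3 n\le m\le n^2\log n$, the loss can be a factor $\Omega(n\sqrt{(\log m)/m})$. This happens on unweighted undirected networks that have distinct eigenvalues and are controllable from one vertex. For an inexact eigenbasis of a matrix with distinct eigenvalues, the bound is tight up to a factor $O(1+\log n/(s+1))$, which is constant when $s\ge\log n$. For an inexact matrix, it is tight up to a factor $O(\log^3 n)$, with no assumption on the spectrum. In both settings, $\Theta(n^2\log n)$ bits are necessary and sufficient to keep the worst-case loss within any fixed constant factor.

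## I. Introduction

An actuator placement is computed from numerical data, but it has to work on the actual plant. This matters especially for sparse placements, since they exploit the distinction between an entry that is zero and one that is small.

Pequito, Ramos, Kar, Aguiar and Ramos [1] introduced the *robust minimal controllability problem* (rMCP), which seeks the sparsest input matrix that tolerates $s$ input failures. They reduced it to set multi-covering under two assumptions: the dynamics' matrix is *simple* (its eigenvalues are distinct), and its left-eigenbasis is available. In [1, Section IV-E], they observe that an eigenbasis computed to $m$ bits may lead to more actuators than necessary, but give no bound on the excess. They also propose inexactly known models as a topic for further work. Both points lead to the following question.

$\mathcal Q$: *How many more actuators may be needed when the data are accurate to only $m$ bits?*

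Over arbitrary real matrices, no precision is enough, since an arbitrarily weak coupling of $n$ distinct scalar systems can be controlled from one state. We therefore consider integer matrices with bounded entries, such as adjacency matrices. A mode that decays exponentially along a path falls below $2^{-m}$ after about $m$ vertices, which suggests a loss of about $n/m$. We show that the answer is about $n/\sqrt m$.

**Related Work:** Olshevsky [2] established logarithmic approximability and inapproximability for the problem without failures. The covering approach of [1] was extended to a prescribed collection of actuators in [3]; see [4] for a recent survey. These results concern exact data. Sun and Motter [5] studied how the numerical success of control depends on precision and on the number of inputs in random networks. Pasqualetti, Zampieri and Bullo [6] proved trade-offs between the number of inputs and the control energy. Our second problem instead constrains the distance to uncontrollability [7]. We know of no earlier worst-case trade-off between precision and sparsity for integer systems.

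The closest construction is that of Abrams, Landau, Pommersheim and Srivastava [8], who found non-symmetric $0/1$ matrices whose eigenvalues take $\Omega(n^2)$ bits to separate. Like them, we use Mignotte's idea [9] of raising an exponentially small root to a linear power. We also borrow the use of Hadamard-type orthogonality to obtain very large inverses [10], the spectral decomposition of a 2-lift [11], and random sampling in the style of $\varepsilon$-nets [12]. ∘

**Main Contributions** of this paper are the following: (*i*) we construct simple, unweighted, undirected networks that one actuator controls, but in which many modes are almost confined to disjoint sets of vertices; (*ii*) we prove that, for simple integer matrices, thresholding the eigenbasis nearly matches the resulting lower bound; and (*iii*) we prove a nearly matching bound for model uncertainty that holds for all integer matrices. ∘

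Section II states the problems, and Section III collects standard tools. Section IV contains the results, and Section V gives an example. The proofs are in the Appendix.

**Notation:** Logarithms are binary, except for $\ln$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|B\|_0$ counts the non-zero entries of $B$. The entrywise absolute value of $K$ is $|K|$. Coordinate vectors are written $e_i$, and the first and last ones are $e_{\rm f}$ and $e_{\rm l}$. An integer matrix has *height* at most $h$ if its entries lie in $[-h,h]$, where $h\ge1$ is an integer. Symmetric matrices are identified with weighted graphs. Implied constants are absolute unless stated otherwise.

## II. Problems Statement

Consider $x(k+1)=Ax(k)+Bu(k)$, with $A\in\mathbb R^{n\times n}$. We call $B$ *$s$-robust* for $A$ if the system is controllable after the deletion of any set of at most $s$ columns of $B$. The optimal value of the rMCP is
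$$\tau_s(A)=\min\{\|B\|_0:\ B\text{ is $s$-robust for }A\}.$$

Let $A$ be simple, with $A^\intercal v^j=\lambda_jv^j$ and $\|v^j\|=1$. An *$\varepsilon$-eigenbasis* of $A$ is a list $(\tilde\lambda_j,\tilde v^j)_{j\le n}$ satisfying $|\tilde\lambda_j-\lambda_j|\le\varepsilon$ and $\|\tilde v^j-v^j\|\le\varepsilon$ for some such choice of eigenpairs. The list *certifies* $B$ if $B$ is $s$-robust for every simple real matrix of which the list is an $\varepsilon$-eigenbasis.

$\mathcal P_1$ (inexact eigenbasis): Given an $\varepsilon$-eigenbasis, find the sparsest $B$ that it certifies. We denote by $\alpha_s(A,\varepsilon)$ the largest optimal value over all $\varepsilon$-eigenbases of $A$.

$\mathcal P_2$ (inexact model): Given $A$, not necessarily simple, find the sparsest $B$ that is $s$-robust for every real $A'$ with $\|A'-A\|\le\varepsilon$. We denote the optimal value by $\beta_s(A,\varepsilon)$.

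We have $s+1\le\tau_s\le\alpha_s,\beta_s\le(s+1)n$, where the last bound comes from $s+1$ copies of the identity. The *prices of precision* are
$$\Phi_1=\max_A\frac{\alpha_s(A,2^{-m})}{\tau_s(A)},\qquad \Phi_2=\max_A\frac{\beta_s(A,2^{-m})}{\tau_s(A)}.$$
Here $A$ ranges over integer matrices of order at most $n$ and height at most $h$, restricted to simple ones for $\Phi_1$. Both prices are non-increasing in $m$. Neither involves a restriction on running time.

## III. Preliminaries and Terminology

**Proposition 1** (PBH test [13]). *The pair $(A,B)$ is controllable if and only if $v^\intercal B\ne0$ for every eigenvector $v$ of $A^\intercal$.* ⋄

An input is *dedicated* if its column is a coordinate vector. The rMCP always has a dedicated optimal solution. To see this, replace each non-zero entry of an $s$-robust $B$ by its own dedicated input. After $s$ failures, the span of the survivors still contains all but at most $s$ columns of $B$.

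We call $\mathcal S\subseteq\{1,\dots,n\}$ *free* if no eigenvector of $A^\intercal$ is supported in $\mathcal S$. A dedicated design is $s$-robust exactly when the set of unactuated states is free after any $s$ or fewer failures.

**Proposition 2** ([14, Theorem 6.2.1]). *Any $N\ge2$ real polynomials of degree at most $D$ in two variables have at most $(25DN)^2$ sign patterns in $\{-,0,+\}^N$.* ⋄

We also use two standard inequalities. By Weyl's inequality, the ordered eigenvalues of symmetric matrices $X$ and $Y$ differ by at most $\|X-Y\|$. By the Chernoff bound, a binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.

## IV. The Trade-off Between Precision and Sparsity

### A. Networks with Many Almost Confined Modes

For a square matrix $M$, let
$$\mathcal B(M)=\begin{bmatrix}0&M\\M^\intercal&0\end{bmatrix}.$$
This bipartite graph has row vertices $r_i$ and column vertices $c_i$. Its *ports* are the first row vertex $p$ and the last column vertex $q$. We connect blocks in series by the associative operation
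$$M_1\circ M_2=\begin{bmatrix}M_1&0\\-e_{\rm f}e_{\rm l}^\intercal&M_2\end{bmatrix},\qquad (M_1\circ M_2)^{-1}=\begin{bmatrix}M_1^{-1}&0\\M_2^{-1}e_{\rm f}e_{\rm l}^\intercal M_1^{-1}&M_2^{-1}\end{bmatrix}.\tag{1}$$

Fix $d=4^r\ge16$, and let $h_0$ be the largest odd integer not exceeding $h$. Set
$$g=h_03^{r/2},\qquad \Gamma=g^{2d},\qquad \Lambda=2\Gamma^2+\sum_{i=0}^{2d}g^{2i}\ \ge\ 3\Gamma^2 .$$
Since $h_0^2\ge h/2$ and $3^r\ge2\sqrt d$, we have $\Gamma\ge(hd)^{d/2}$. Also, $\Gamma\ge9^d$. We use three kinds of blocks, each of determinant one.

*Barrier.* Let $T_d$ be the $d\times d$ matrix with ones on and below the diagonal and zeros above it. Its inverse is bidiagonal, with $1$ on the diagonal and $-1$ below it.

*Amplifier.* Let $W$ be the $r$-th Kronecker power of
$$\begin{bmatrix}0&1&1&1\\-1&0&1&-1\\-1&-1&0&1\\-1&1&-1&0\end{bmatrix},$$
so that $W^\intercal W=3^rI$. In $\mathbb R^{2d+1}$, choose distinct coordinate vectors $x_0=e_{\rm f},x_1,\dots,x_d=e_{\rm l}$. Let $w_1,\dots,w_d$ be the columns of $W$, placed in the other $d$ coordinates. Define
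$$P=I-h_0\sum_{i=1}^d\big(w_ix_{i-1}^\intercal+x_iw_i^\intercal\big).$$
After normalization, $x_0,w_1,x_1,\dots,w_d,x_d$ is an orthonormal basis in which $I-P$ is $g$ times the lower shift. Hence
$$e_{\rm l}^\intercal P^{-1}e_{\rm f}=\Gamma,\qquad \|P^{-1}\|\le2\Gamma,\qquad \|P^{-1}e_{\rm f}\|^2=\|e_{\rm l}^\intercal P^{-1}\|^2=\sum_{i=0}^{2d}g^{2i}.\tag{2}$$

*Label.* Let $L$ be a $d\times d$ unit lower triangular matrix whose entries below the diagonal are $-1$, except that those in the last row are $-\sigma_1,\dots,-\sigma_{d-1}\in\{\pm1\}$. Forward substitution gives $\|L^{-1}\|\le2^{d-1}$ and
$$e_{\rm l}^\intercal L^{-1}e_{\rm f}=\sigma_1+\sum_{i=2}^{d-1}\sigma_i2^{i-2}.$$
Every even $\gamma\in[2,2^{d-2}]$ arises in this way. We call such a $\gamma$ a *label*, and denote a corresponding matrix by $L_\gamma$. Note that $|L_\gamma|=T_d$.

A *cell* is
$$C_\gamma=T_{d+1}\circ P\circ L_\gamma\circ P\circ T_{d+1}.$$
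The amplifiers create an eigenvalue of size at most $\Gamma^{-2}$. The barriers attenuate its eigenvector by a power of that eigenvalue which is linear in $d$. The labels keep the modes of different cells from mixing.

Given labels $\gamma_1,\dots,\gamma_k$, let $K=\mathcal B(C_{\gamma_1}\circ\dots\circ C_{\gamma_k})$, with ports $p$ and $q$. To remove the negative entries, put $K^\pm=(|K|\pm K)/2$ and form the 2-lift
$$\tilde K=\begin{bmatrix}K^+&K^-\\K^-&K^+\end{bmatrix}.$$
It is orthogonally similar to $|K|\oplus K$, and each vertex $i$ of $K$ has two copies $i^+,i^-$ in it. Finally, add four vertices $z,z',y,y'$ and the unit edges
$$z'z,\quad zp^+,\quad zp^-,\quad y'y,\quad yq^+.$$
Let $A$ be the resulting matrix. It is symmetric, with zero diagonal and entries in $\{0,\dots,h\}$. Its order is $4k(7d+4)+4\le30kd$.

**Lemma 1.** *For any labels, every eigenvector of $A$ is non-zero at $z'$. Consequently, $A$ is simple, its graph is connected, and $(A,e_{z'})$ is controllable.* ⋄

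**Lemma 2.** *For each label $\gamma$, the following hold.*

*(a) $\mathcal B(C_\gamma)^{-1}$ is within $\Lambda/20$ of a symmetric rank-two matrix with non-zero eigenvalues $\pm\gamma\Lambda$.*

*(b) There is a $\lambda$ with $|\lambda^{-1}-\gamma\Lambda|\le\Lambda/20$ that has the following property. After two disjoint unit edges of $\mathcal B(C_\gamma)$ are reweighted by at most $(2\lambda)^{2d-2}$, there is an eigenvector for $\lambda$ that vanishes at both ports.* ⋄

**Lemma 3.** *If $kd\le2^{d-7}$, the labels can be chosen so that, for each $j$, all eigenvalues of $A^{-1}$ but one are at distance at least $0.9\Lambda$ from $\gamma_j\Lambda$.* ⋄

These lemmas give the lower bound.

**Theorem 1.** *Let $d\ge16$ be a power of four, and let $k\ge1$ satisfy $kd\le2^{d-7}$. With the labels of Lemma 3, $A$ is a simple symmetric matrix of order at most $30kd$ with entries in $\{0,\dots,h\}$. For every $s\ge0$ and every $\varepsilon\ge\Gamma^{-3d}$, and in particular for $\varepsilon\ge(hd)^{-d^2}$,*
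$$\tau_s(A)=s+1,\qquad \alpha_s(A,\varepsilon)\ge k(s+1),\qquad \beta_s(A,\varepsilon)\ge k(s+1).$$
*The bound on $\alpha_s$ holds even if the supplied list happens to be exact. The bound on $\beta_s$ holds even if only the weights of existing edges are perturbed.* ⋄

### B. Upper Bounds

The example confines each mode to $O(d)$ states, with accuracy $(hd)^{-d^2}$. Next, we show that integer matrices cannot do much better, either for one mode or for several at once.

Let $\nu(\mathcal S,\lambda,\theta)$ be the largest dimension of a space of complex vectors supported in $\mathcal S$ on which $\|(A^\intercal-\lambda I)x\|\le\theta\|x\|$. Equivalently, it counts the singular values not exceeding $\theta$ of the submatrix of $A^\intercal-\lambda I$ with columns in $\mathcal S$. It is monotone in $\mathcal S$ and in $\theta$.

**Lemma 4.** *Let $A$ be an integer matrix of order $n\ge2$ and height at most $h$. Let $\mathcal S$ be a free set of size $\sigma$, and let $\lambda\in\mathbb C$.*

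*(a) Every non-zero $x$ supported in $\mathcal S$ satisfies $\|(A^\intercal-\lambda I)x\|_\infty\ge(3\sigma h)^{-\sigma^2}\|x\|_\infty$.*

*(b) For $0<\theta<1$, we have $\sigma\ge\nu(\mathcal S,\lambda,\theta)\sqrt{\log(1/\theta)/\log(n^4h)}$.* ⋄

Part (a) controls the procedure discussed in [1], which discards the eigenvector entries of modulus at most $\varepsilon$ and solves the resulting multi-covering problem.

**Theorem 2.** *Let $A$ be a simple integer matrix of order $n\ge2$ and height at most $h$. Let $t\ge1$ be an integer such that $4n^{3/2}h\varepsilon<(3th)^{-t^2}$. Then*
$$\alpha_s(A,\varepsilon)\le\tau_s(A)+\Big\lceil\frac nt\big(2s+2+8\ln 2n\big)\Big\rceil .$$
*If $t\ge n$, then $\alpha_s(A,\varepsilon)=\tau_s(A)$. An optimal solution of the thresholded multi-covering problem achieves these bounds.* ⋄

In $\mathcal P_2$, the design must cover a continuum of approximate eigenvectors and eigenvalues. Part (b) makes this possible.

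**Theorem 3.** *For every integer matrix $A$ of order $n\ge2$ and height at most $h$, and every $m\ge1$,*
$$\beta_s(A,2^{-m})\le\tau_s(A)+O\Big((s+1)\,n\,(\log n)^{5/2}\sqrt{\log(nh)/m}\Big).$$
*If $\sqrt n\,\varepsilon<(3nh)^{-n^2}$, then $\beta_s(A,\varepsilon)=\tau_s(A)$.* ⋄

### C. The Price of Precision

Combining the bounds gives the main result.

**Theorem 4.** *Let $n\ge2$, $m\ge8$ and $\ell=\sqrt{m/\log(mh)}$, and assume that $\ell\ge\log n$. There are absolute constants $c,C>0$ such that, for all $s\ge0$,*
$$c\,\frac n\ell\le\Phi_1\le1+C\,\frac n\ell\Big(1+\frac{\log n}{s+1}\Big),\qquad c\,\frac n\ell\le\Phi_2\le1+C\,\frac n\ell\log^3n .$$
*In particular, $\Phi_1=\Theta(1+n/\ell)$ when $s\ge\log n$. The lower bounds hold on simple undirected networks controllable from one vertex, which are unweighted when $h=1$.* ⋄

**Corollary 1.** *The following hold for either price as $n\to\infty$, uniformly in $s$.*

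*(i) For fixed $\kappa\ge1$, the least $m$ for which the price is at most $\kappa$ is $\Theta_\kappa(n^2\log(nh))$.*

*(ii) For $h=1$ and fixed $0<a<1$, the least $m$ for which the price is at most $n^a$ is $n^{2-2a+o(1)}$.*

*(iii) For $h=1$, a price of $O(\log n)$ requires $m=\Omega(n^2/\log n)$.* ⋄

**Remark 1.** By (iii), no algorithm can retain the $O(\log n)$ guarantee of [1] while certifying its output from a substantially subquadratic number of bits of the eigenbasis. This is a statement about inexact information. If the plant is known to equal a given integer matrix, one can avoid eigenvectors and use exact rank computations, as in [2]. ⋄

## V. Illustrative Example

Take $h=1$, $d=16$ and $k=32$. Theorem 1 gives an unweighted graph on $14{,}852$ vertices with distinct eigenvalues, for which $\Gamma^{-3d}=9^{-768}<2^{-2400}$. One actuator controls this network. Nevertheless, an eigenbasis accurate to $2400$ bits certifies no input matrix with fewer than $32$ non-zero entries. If one input may fail, the corresponding numbers are $2$ and $64$.

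This complements the experiment in [1, Section V-B], where a small perturbation of the non-zero entries lowers the optimum to its structural value. Here the optimum already equals the structural value, which is one. Changing existing edge weights by less than $2^{-2400}$ raises it to at least $32$.

## VI. Conclusions and Further Research

For bounded integer systems, in the range of Theorem 4, the worst-case price of $m$-bit data in the rMCP is $1+n/\sqrt m$ up to logarithmic factors. Symmetry, a simple spectrum and unit weights do not remove this price.

Our bounds leave a factor of at most $O(\log n)$ in $\mathcal P_1$ when $s$ is small, and a factor $O(\log^3n)$ in $\mathcal P_2$. We also leave open whether the lower bound holds for Laplacian dynamics or for networks of bounded degree.

## Appendix

### Proof of Lemma 1

Call a symmetric matrix $H$ over a field, with ports $p$ and $q$, *transparent at $\lambda$* if
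$$v(p)=0\ \text{ and }\ (\lambda I-H)v\in\operatorname{span}(e_q)\quad\Longrightarrow\quad v=0.$$
Equivalently, the minor of $\lambda I-H$ without row $q$ and column $p$ is non-zero. By symmetry, the ports can be exchanged.

*Step 1: in characteristic two, $K$ is transparent at every $\lambda\ne0$.*

Series connection preserves transparency. Indeed, $v$ must vanish on the first block. The equation at that block's port $q$ then makes $v$ vanish at the port $p$ of the second block, and hence on the whole second block. It therefore suffices to check the three kinds of blocks.

For $\mathcal B(T_b)$, with $b\in\{d,d+1\}$, differences of consecutive eigenvector equations give
$$v(c_i)=\lambda\big(v(r_i)-v(r_{i-1})\big)\quad(i\le b),\qquad v(r_i)=\lambda\big(v(c_i)-v(c_{i+1})\big)\quad(i\le b-2),\tag{3}$$
where $v(r_0)=0$. These identities hold over any field and do not use the equation at $c_b$. If $v(r_1)=0$, they give $v(r_i)=v(c_i)=0$ for $i\le b-1$, by induction. The equations at $c_{b-1}$ and $r_b$ then give $v(r_b)=v(c_b)=0$.

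The same argument covers $L_\gamma$, since $L_\gamma\equiv T_d\pmod2$.

Since $h_0$ and $3^r$ are odd, the vectors $x_0,w_1,\dots,w_d,x_d$ form an orthonormal basis modulo two, in which $P$ is the identity plus the shift. This change of basis fixes the ports and turns $\mathcal B(P)$ into a path from $p$ to $q$. A path is transparent.

*Step 2: over $\mathbb R$, both $K$ and $|K|$ are transparent at every eigenvalue $\lambda$ of $A$.*

Expanding along the leaves $z'$ and $y'$ gives $\det A=\pm\det K\cdot\det|K|$. This is odd, because $\det K=\pm1$ and $|K|\equiv K\pmod 2$. In particular, $\lambda\ne0$.

Reduce the ring $\mathbb Z[\lambda]$ modulo a maximal ideal containing $2$. Such an ideal exists because $\lambda$ is an algebraic integer. The image of $\lambda$ is non-zero, since the characteristic polynomial of $A$ has an odd constant term. By Step 1, the two minors in question have non-zero images, so they are non-zero.

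*Step 3.* Suppose that $Av=\lambda v$ and $v(z')=0$. Let $v^+,v^-$ be the restrictions of $v$ to the two copies of the vertex set of $K$, and put $a=v^++v^-$ and $b=v^+-v^-$. The equations at $z'$ and $z$ give $v(z)=0$ and $a(p)=0$. The equations on the lift become
$$(\lambda I-|K|)a=v(y)e_q,\qquad(\lambda I-K)b=v(y)e_q .$$
Transparency of $|K|$ gives $a=0$, so $v(y)=0$. The equations at $y'$ and $y$ give $v(y')=0$ and $v^+(q)=0$. Thus $b(q)=0$. Transparency of $K$, with the ports exchanged, gives $b=0$. Hence $v=0$.

An eigenspace of dimension at least two, or a component not containing $z'$, would supply an eigenvector vanishing at $z'$. So $A$ is simple and connected. Controllability follows from Proposition 1. ∎

### Proof of Lemma 2

(a) Let $T$ be either $T_d$ or $T_{d+1}$, and put $X=T\circ P$ and $Y=P\circ T$. By (1) and (2),
$$\|X^{-1}\|,\ \|Y^{-1}\|\le6\Gamma,\qquad \|e_{\rm l}^\intercal X^{-1}\|^2=\|Y^{-1}e_{\rm f}\|^2=\Lambda.$$
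The lower left block of $(X\circ L_\gamma\circ Y)^{-1}$ is $\gamma\,Y^{-1}e_{\rm f}e_{\rm l}^\intercal X^{-1}$. It has rank one and norm $\gamma\Lambda$. The block diagonal and the block subdiagonal each have norm at most $6\Gamma2^{d-1}$. Their sum has norm at most $6\Gamma2^d\le\Lambda/20$, because $\Gamma\ge9^d$.

This proves (a), both for $C_\gamma$ and for the trimmed cell $C^\circ=T_d\circ P\circ L_\gamma\circ P\circ T_d$.

(b) By Weyl's inequality, $\mathcal B(C^\circ)$ has an eigenvalue $\lambda>0$ with $|\lambda^{-1}-\gamma\Lambda|\le\Lambda/20$. Let $u$ be an eigenvector for it. On the first barrier, write $\rho_i=u(r_i)$ and $\rho_0=0$. By (3),
$$\rho_i=\lambda^2(2\rho_i-\rho_{i-1}-\rho_{i+1})\qquad(1\le i\le d-2).$$
Thus $a_i=\max_{j\le i}|\rho_j|$ satisfies $a_i\le(2\lambda)^2a_{i+1}$ for $i\le d-2$. The equations at $c_1$ and $r_1$ now give
$$\Big|\sum_{i=1}^d\rho_i\Big|=\lambda^2|\rho_1|\le(2\lambda)^{2d-2}a_{d-1}.\tag{4}$$

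At this end, $\mathcal B(C_\gamma)$ has two additional vertices: a vertex $c_0$ adjacent to $r_0,\dots,r_d$, and the port $r_0$, adjacent only to $c_0$. Extend $u$ by zero to both. The only eigenvector equation that can fail here is the one at $c_0$, whose residual is $\sum_i\rho_i$.

If this residual is non-zero, choose $i$ with $|\rho_i|=a_{d-1}$. By (4), changing the weight of $c_0r_i$ by at most $(2\lambda)^{2d-2}$ cancels the residual. No other equation changes, since $u(c_0)=0$.

The map $r_i\leftrightarrow c_{b+1-i}$ is an automorphism of $\mathcal B(T_b)$ that exchanges its ports. The same argument therefore applies at the other end. ∎

### Proof of Lemma 3

The matrix $|K|$ is invertible and does not depend on the labels. The open intervals of radius $\Lambda$ around the numbers $\gamma\Lambda$ are disjoint, so each eigenvalue of $|K|^{-1}$ lies in at most one of them. The number of labels is
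$$2^{d-3}\ge16kd\ge2k(7d+4)+k,$$
and $|K|$ has order $2k(7d+4)$. We can thus choose $k$ distinct labels whose intervals contain no eigenvalue of $|K|^{-1}$.

The vector $C_\gamma^{-1}e_{\rm f}$ is the difference of the first two coordinate vectors, and $e_{\rm l}^\intercal C_\gamma^{-1}$ is the difference of the last two. In particular, $e_{\rm l}^\intercal C_\gamma^{-1}e_{\rm f}=0$. By (1), the inverse of $C_{\gamma_1}\circ\dots\circ C_{\gamma_k}$ is block bidiagonal, with subdiagonal blocks of norm $2$. By Lemma 2(a), $K^{-1}$ is within $\Lambda/20+2$ of a symmetric matrix whose non-zero eigenvalues are the $2k$ numbers $\pm\gamma_j\Lambda$.

Put $G=[\,e_{p^+}+e_{p^-}\ \ e_{q^+}]$, and order the added vertices as $z,y,z',y'$. Then
$$A=\begin{bmatrix}\tilde K&G&0\\G^\intercal&0&I\\0&I&0\end{bmatrix},\qquad A^{-1}=\begin{bmatrix}\tilde K^{-1}&0&-\tilde K^{-1}G\\0&0&I\\-G^\intercal\tilde K^{-1}&I&G^\intercal\tilde K^{-1}G\end{bmatrix}.$$
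Since the barriers have non-negative entries, each of $\tilde K^{-1}e_{p^\pm}$ and $\tilde K^{-1}e_{q^+}$ is again a difference of two coordinate vectors. Hence $\|\tilde K^{-1}G\|\le3$, and $A^{-1}$ is within $9$ of $\tilde K^{-1}\oplus0$.

Consequently, $A^{-1}$ is within $\Lambda/20+11\le\Lambda/10$ of a symmetric matrix whose spectrum consists of that of $|K|^{-1}$, the numbers $\pm\gamma_j\Lambda$, and zeros. In this spectrum, each $\gamma_j\Lambda$ occurs once and is at distance at least $\Lambda$ from the rest. Weyl's inequality completes the proof. ∎

### Proof of Theorem 1

By Lemma 1, $s+1$ dedicated inputs at $z'$ are $s$-robust, so $\tau_s(A)=s+1$.

Suppose that a symmetric matrix has $k$ eigenvectors with disjoint supports. By Proposition 1, each support must meet at least $s+1$ columns of any $s$-robust $B$. Hence $\|B\|_0\ge k(s+1)$. We exhibit such a matrix for each problem.

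*Inexact model.* Apply Lemma 2(b) to cell $j$. This gives an eigenvalue $\lambda_j$, a unit eigenvector $u^j$, and weight changes of size at most $\delta_j=(2\lambda_j)^{2d-2}$. Note that $2\lambda_j\le\Gamma^{-2}$.

Make these changes in both copies of every cell, and call the result $A''$. The changed edges form a matching, so
$$\|A''-A\|\le\max_j\delta_j\le\Gamma^{-3d}.$$
A cell meets the rest of the graph only at its ports, where $u^j$ vanishes. Therefore $\hat u^j=(u^j,-u^j)/\sqrt2$, extended by zero, is an eigenvector of $A''$ for $\lambda_j$. These $k$ vectors have disjoint supports, which proves the bound on $\beta_s$.

*Inexact eigenbasis.* Only the changes in cell $j$ act on $\hat u^j$, so $\|(A-\lambda_jI)\hat u^j\|\le\delta_j$.

By Lemma 3, all eigenvalues $\mu$ of $A$ but one satisfy $|\mu^{-1}-\lambda_j^{-1}|\ge0.85\Lambda\ge2$. For each such $\mu$, we have $|\mu-\lambda_j|\ge\lambda_j^2$. This is immediate if $|\mu|<\lambda_j/2$, and otherwise it follows from
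$$|\mu-\lambda_j|=|\mu|\,\lambda_j\,|\mu^{-1}-\lambda_j^{-1}|.$$
Let $v^j$ be a unit eigenvector for the remaining eigenvalue. The component of $\hat u^j$ orthogonal to $v^j$ has norm at most $\delta_j/\lambda_j^2$. With a suitable choice of sign,
$$\|v^j-\hat u^j\|\le\sqrt2\,\delta_j/\lambda_j^2\le6\,\Gamma^{8-4d}.$$
Since the $\hat u^j$ are orthonormal, no two of the $v^j$ are parallel. As $A$ is simple and symmetric, the $v^j$ are orthonormal too.

Let $V$ and $U$ have columns $v^j$ and $\hat u^j$, respectively, and put $\omega=\|U-V\|\le6\sqrt k\,\Gamma^{8-4d}$. The matrix
$$Z=UV^\intercal+(I-UU^\intercal)(I-VV^\intercal)$$
satisfies $ZV=U$ and $Z^\intercal U=V$. Moreover,
$$Z-I=(U-V)V^\intercal-U(U-V)^\intercal(I-VV^\intercal),$$
so $\|Z-I\|\le2\omega$. Its orthogonal polar factor $O=Z(Z^\intercal Z)^{-1/2}$ therefore satisfies $OV=U$ and $\|O-I\|\le4\omega\le\Gamma^{-3d}$. The last inequality uses $24\sqrt k\le\Gamma$ and $d\ge16$.

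The matrix $A'=OAO^\intercal$ is simple and symmetric, and the exact eigenbasis of $A$ is an $\varepsilon$-eigenbasis of $A'$. Any certified $B$ must be $s$-robust for $A'$. Since the $\hat u^j$ are eigenvectors of $A'$, this proves the bound on $\alpha_s$. ∎

### Proof of Lemma 4

We may assume that $\sigma\ge1$. Take the columns of $A^\intercal$ indexed by $\mathcal S$. Let $A_1$ consist of their rows in $\mathcal S$, and let $A_2$ consist of the other rows. Since $\mathcal S$ is free, the pair $(A_1,A_2)$ is observable.

(a) Regard $x$ as a vector in $\mathbb C^{\mathcal S}$ with $\|x\|_\infty=1$. Let $\delta=\|(A^\intercal-\lambda I)x\|_\infty$ and $H=\sigma h$. We may assume that $\delta\le1$, so $|\lambda|\le2H$.

The numbers $a_i=\|A_2A_1^ix\|_\infty$ satisfy $a_0\le\delta$ and $a_i\le2Ha_{i-1}+H^i\delta$. Hence $a_i\le(3H)^i\delta$.

Choose $\sigma$ independent rows from $A_2,A_2A_1,\dots,A_2A_1^{\sigma-1}$. They form a non-singular integer matrix whose rows have $1$-norm at most $H^\sigma$. Its cofactors are at most $H^{\sigma(\sigma-1)}$ in modulus. Cramer's rule gives
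$$1\le\sigma H^{\sigma(\sigma-1)}(3H)^{\sigma-1}\delta\le(3H)^{\sigma^2}\delta .$$

(b) For a $\sigma\times(n-\sigma)$ matrix $F$, consider the Sylvester operator
$$\mathcal L_F(X)=(A_1+FA_2)X-XA_1$$
on $\sigma\times\sigma$ matrices, with the Frobenius norm. By pole placement [13], some real $F$ makes the spectra of $A_1+FA_2$ and $A_1$ disjoint. Thus $\det\mathcal L_F$ is a non-zero polynomial in the entries of $F$, of degree at most $\sigma^2$.

It is therefore non-zero for some $F$ with entries in $\{0,\dots,\sigma^2\}$. For this $F$,
$$|\det\mathcal L_F|\ge1,\qquad\|F\|\le n^3/2,\qquad\|\mathcal L_F\|\le n^4h.$$

Let $D=\nu(\mathcal S,\lambda,\theta)$. There is a matrix $Y$ with $D$ orthonormal columns such that $\|(A_1-\lambda I)Y\|\le\theta$ and $\|A_2Y\|\le\theta$. Since $A_1-\lambda I$ is square, there is also a matrix $Z$ with $D$ orthonormal rows such that $\|Z(A_1-\lambda I)\|\le\theta$. Now write
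$$\mathcal L_F(X)=(A_1-\lambda I+FA_2)X-X(A_1-\lambda I).$$
On the $D^2$-dimensional space of matrices $X=YGZ$, this operator has norm at most $(2+\|F\|)\theta\le n^4h\theta$. Multiplying its singular values gives
$$1\le(n^4h)^{\sigma^2}\theta^{D^2},$$
which is the claim. ∎

### Proof of Theorem 2

Let $\mathcal S_j=\{i:|\tilde v^j_i|>\varepsilon\}$. For every matrix consistent with the list, the $j$-th eigenvector is non-zero throughout $\mathcal S_j$. Hence any dedicated design with at least $s+1$ inputs in each $\mathcal S_j$ is certified.

Let $x$ agree with $v^j$ on $\mathcal S_j$ and vanish elsewhere. The discarded entries have modulus at most $2\varepsilon<n^{-1/2}$. Thus $\|x\|_\infty\ge n^{-1/2}$, and
$$\|(A^\intercal-\lambda_jI)x\|_\infty\le4nh\varepsilon<(3th)^{-t^2}\|x\|_\infty .$$
By Lemma 4(a), a set $\mathcal S_j$ of size at most $t$ is not free. An optimal dedicated solution of the exact rMCP therefore already has $s+1$ inputs in it. If $t\ge n$, this covers all $j$.

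Otherwise, add $\lceil(n/t)(2s+2+8\ln2n)\rceil$ dedicated inputs at independent uniformly random states. By the Chernoff bound, a set of size greater than $t$ receives fewer than $s+1$ of them with probability at most $1/(2n)$. Some choice therefore serves all the remaining sets. ∎

### Proof of Theorem 3

By Proposition 1, a dedicated design is feasible for $\mathcal P_2$ if $\nu(\mathcal S,\lambda,\varepsilon)=0$ for every $\lambda\in\mathbb C$ and every set $\mathcal S$ left unactuated after at most $s$ failures.

Start from an optimal dedicated solution of the exact rMCP. All these sets $\mathcal S$ are then free, and adding inputs preserves this property. Lemma 4(a) gives the last assertion of the theorem.

For the first assertion, put
$$J=\lceil\log_{4/3}2n\rceil,\qquad\eta=2^{-m/(3J+1)},\qquad t=\sqrt{\frac{\log(1/\eta)}{2\log(n^4h)}}.$$
It suffices to add $O((s+1)(n/t)\log^2n)$ inputs. If $t<2$, use $s+1$ copies of the identity. If $t>n$, Lemma 4(b) with $\theta=\sqrt\eta$ shows that no addition is needed. Assume from now on that $2\le t\le n$, so that $\eta\le(n^4h)^{-8}$.

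*Claim.* Let $0<\theta\le\eta$, and let $D\ge1$ be an integer. Suppose that the current design has $\nu(\mathcal S,\lambda,\theta)\le D$ for all $\lambda$ and all its unactuated sets $\mathcal S$ as above. Then we can add $O((s+1)(n/t)\log n)$ inputs so that the new design has $\nu(\mathcal S,\lambda,\theta\eta^3)\le3D/4$ for all $\lambda$ and all its unactuated sets.

Starting from $D=n$ and $\theta=\eta$, at most $J$ applications give $\nu=0$ at the threshold $\eta^{3J+1}=2^{-m}$. It remains to prove the claim.

Call a set $\mathcal X$ of states *good* for $(\mathcal S,\lambda)$ if
$$|\mathcal X|\le D\quad\text{and}\quad\nu(\mathcal S\setminus\mathcal X,\lambda,\theta\eta^3)\le3D/4.$$
Draw a sequence of $N=\lceil C_1(s+1)(n/t)\ln2n\rceil$ independent uniform states, where $C_1$ is a large absolute constant.

Fix $\mathcal S$ and $\lambda$ for now. Let $M$ be the restriction of $A^\intercal-\lambda I$ to $\mathbb C^{\mathcal S}$, and let $E$ be the span of its right singular vectors with singular values at most $\theta$. If $\dim E\le3D/4$, the empty set is good. Assume otherwise. Then $|\lambda|\le nh+1$, so $\|M\|\le3nh$.

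*Step 1: subspaces of $E$ are visible at many states.* For a subspace $E'\subseteq E$, let $\mathcal S'\subseteq\mathcal S$ consist of the states $i$ for which the functional $x\mapsto x_i$ has norm at least $\eta$ on $E'$. If $x'$ is the restriction to $\mathcal S'$ of a unit vector $x\in E'$, then $\|x-x'\|\le\sqrt n\,\eta\le1/2$. Consequently,
$$\|Mx'\|\le8n^{3/2}h\eta\,\|x'\|\le\sqrt\eta\,\|x'\|.$$
Restriction is injective on $E'$, so $\nu(\mathcal S',\lambda,\sqrt\eta)\ge\dim E'$. Lemma 4(b) gives $|\mathcal S'|\ge t\dim E'$.

*Step 2: a selection process.* Scan the random sequence, starting with $E'=E$. Accept a state $i$ if its functional has norm at least $\eta$ on $E'$, and then replace $E'$ by $\{x\in E':x_i=0\}$. After $f=\lceil D/2\rceil$ acceptances, output the accepted set and restart with $E'=E$.

Before every draw, $\dim E'>D/4$. By Step 1, each draw is accepted with conditional probability at least $Dt/(4n)$. The number of acceptances thus dominates a binomial variable with mean at least $C_1(s+1)D\ln(2n)/4$. The probability of fewer than $s+1$ outputs is at most
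$$(2n)^{-C_1(s+1)D/32}.\tag{5}$$

*Step 3: every output $\mathcal X$ is good.* The $f$ accepted functionals on $E$ have Gram–Schmidt lengths at least $\eta$. Hence the $f$ singular values of the restriction map $E\to\mathbb C^{\mathcal X}$ have product at least $\eta^f$. Each is at most one, so at least $f/2\ge D/4$ of them are at least $\eta^2$. There is therefore a subspace $E''\subseteq E$, of dimension at least $D/4$, on which $\|y_{\mathcal X}\|\ge\eta^2\|y\|$.

Suppose that $\mathcal X$ is not good. Since $\dim E-\dim E''\le3D/4$, there is a unit vector $x$ supported in $\mathcal S\setminus\mathcal X$, with $\|Mx\|\le\theta\eta^3$, whose orthogonal projection $y$ onto $E$ lies in $E''$. By the definition of $E$, we have $\|x-y\|\le\eta^3$. Since $x_{\mathcal X}=0$,
$$\eta^3\ge\|y_{\mathcal X}\|\ge\eta^2(1-\eta^3).$$
This is impossible for $\eta\le1/2$.

*Step 4: all $\mathcal S$ and $\lambda$ at once.* There are at most $(n+1)^s$ sets $\mathcal S$. For fixed $\mathcal S$ and $\mathcal X$, let $M_0$ be the submatrix of $A^\intercal-\lambda I$ with columns in $\mathcal S\setminus\mathcal X$. Then $\nu(\mathcal S\setminus\mathcal X,\lambda,\theta\eta^3)$ is the number of non-positive eigenvalues of the Hermitian matrix $M_0^*M_0-(\theta\eta^3)^2I$.

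Descartes' rule of signs is exact for real-rooted polynomials. This number is therefore determined by the signs of the coefficients of the characteristic polynomial. The non-leading coefficients are at most $n$ real polynomials of degree at most $2n$ in $(\operatorname{Re}\lambda,\operatorname{Im}\lambda)$.

There are at most $(n+1)^D$ sets $\mathcal X$ of size at most $D$. By Proposition 2, only $(2n)^{O(s+D)}$ different families of good sets arise as $\mathcal S$ and $\lambda$ vary. Apply (5) to one representative of each family. For large $C_1$, some sequence contains, for every $(\mathcal S,\lambda)$, at least $s+1$ good sets occupying disjoint positions.

Add one dedicated input for each position of this sequence. After at most $s$ failures, let $\mathcal S$ be the set left unactuated by the surviving old inputs. For each $\lambda$, one of the good sets $\mathcal X$ survives entirely. The new unactuated set is contained in $\mathcal S\setminus\mathcal X$, and monotonicity of $\nu$ proves the claim. ∎

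### Proof of Theorem 4

*Lower bounds.* Choose a power of four $d$ with $16\ell\le d<64\ell$, and put $k=\lfloor n/(30d)\rfloor$. If $k=0$, then $n/\ell<1920$, and the graph with a single edge suffices. Otherwise, $k\ge n/(3840\ell)$. Also, $kd\le n/30\le2^{d-7}$, because $d\ge16\log n$.

Since $mh\ge8$, we have $(\ell h)^2\ge mh/\log(mh)\ge(mh)^{1/3}$. It follows that
$$d^2\log(hd)\ge\frac{256}{6}\,\ell^2\log(mh)\ge m.$$
Theorem 1 gives $\Phi_1,\Phi_2\ge k$.

*Upper bounds.* Recall that $\tau_s\ge s+1$, and note that matrices of order one have ratio one. If $\ell<4$, the bound $\Phi_1\le n$ suffices. Otherwise, take $t=\lfloor\ell/2\rfloor\ge\ell/4$. Then
$$t^2\log(3th)\le m/4,\qquad \log h\le m/16,\qquad \log(4n^{3/2})\le2\ell\le m/6.$$
Theorem 2 therefore applies and gives the bound on $\Phi_1$. The bound on $\Phi_2$ follows from Theorem 3 and the inequality $\log(nh)\le\log n\cdot\log(mh)$. ∎

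### Proof of Corollary 1

By Theorems 2 and 3, both prices equal one once $m>n^2\log(3nh)+\log(4n^{3/2}h)$. Conversely, put $k=\lfloor\kappa\rfloor+1$, and let $d$ be the largest power of four not exceeding $n/(30k)$. For large $n$, Theorem 1 shows that both prices exceed $\kappa$ whenever $m\le d^2\log(hd)$. Since $d^2\log(hd)=\Omega_\kappa(n^2\log(nh))$, this proves (i).

Parts (ii) and (iii) follow from Theorem 4, with $\ell=\sqrt{m/\log m}$, and from monotonicity in $m$. ∎
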